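# Spacing Rules for Bipolar Compressed Sensing Matrices: Beyond the BCH and Weil Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $\pm1$ sensing matrices of Amini and Marvasti come from BCH codes described by a spacing rule: the binary expansion of an exponent may not contain two nearby 1's. In this paper we ask which distances should be forbidden. We prove a character sum bound showing that any $w$ consecutive forbidden distances give coherence below $2^{(1-w)/2}$. For every fixed $k$, forbidding the largest distances yields explicit cyclic $m\times n$ matrices with coherence below $1/k$ and $\log_2 n=m^{1/2+\Theta(1/k)}$. The corresponding exponent tends to zero with $k$ for BCH codes, and the Weil bound gives $1/2$ for their duals. We also prove that no affine-invariant code does better, apart from the constant in $\Theta(1/k)$.

## I. Introduction

Compressed sensing recovers a $k$-sparse vector $\mathbf x\in\mathbb R^n$ from $m\ll n$ linear samples $\mathbf y=\mathbf A\mathbf x$ [1], [2]. A standard requirement on $\mathbf A$ is the Restricted Isometry Property (RIP) of order $k$: for some $\delta_k<1$ and every $k$-sparse $\mathbf x$,

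$$(1-\delta_k)\|\mathbf x\|_2^2\le\|\mathbf A\mathbf x\|_2^2\le(1+\delta_k)\|\mathbf x\|_2^2 .$$

For unit columns, the coherence $\mu$ is the largest absolute inner product of two different columns. Gershgorin's theorem gives $\delta_k\le(k-1)\mu$, so $\mu<1/k$ suffices. Most deterministic designs, including DeVore's [3], are certified in this way.

Amini and Marvasti [4] obtain $\pm1$ matrices with $m=2^\ell-1$ rows and $\mu<1/k$, where $k=2^i$, from BCH codes. The columns are closed under circular shifts, which lets matching pursuit use the FFT. The roots of the parity check polynomial correspond to the circular binary words of length $\ell$ in which no two 1's are at distance $1,\dots,i$. Counting these words gives $\log_2n\approx\gamma_i^{\ell}$, where $\gamma_i^{i+1}=\gamma_i^i+1$. For large $k$ this is $m^{\Theta(\log\log k/\log k)}$.

In [4] the spacing rule is a by-product of the BCH bound. Here we treat it as a design choice. *Do other spacing rules also give small coherence, and how many columns can the best rule give?*

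Every spacing rule defines an affine-invariant code [5], and Kasami [6] proved that such codes have vanishing rate at fixed relative distance. For small coherence, the largest known examples appear to be the duals of BCH codes, which have also been used for sensing [7]. For them, the Weil–Carlitz–Uchiyama bound [8] gives $\log_2n\asymp\sqrt m\,\log m/k$. That bound is trivial for polynomials of degree above $\sqrt m$. Kaufman and Lovett [9] extend it by allowing a few additional monomials whose exponents have bounded binary weight, and Wan and Wang [10] treat polynomials of small index. We know of no earlier affine-invariant family with arbitrarily small fixed coherence and dimension $m^{1/2+c}$, $c>0$.

We construct such families and prove a converse. For every large fixed $k=2^i$ and all sufficiently large even $\ell$, the largest matrix with $\mu<1/k$ that comes from an affine-invariant code satisfies

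$$m^{\frac12+\frac{0.36}{k}}\le\log_2 n\le m^{\frac12+\frac{0.52}{k}}. \tag{1}$$

The same holds for odd $\ell$ with $0.25$ in place of $0.36$. If instead $k\to\infty$ with $k\le\sqrt m$, the optimum is $\log_2n=m^{1/2+o(1)}/k$, so dual BCH codes have the best exponent in that range. These statements concern matrices with the symmetry of [4]. Without any symmetry, Ta-Shma's codes [11] give much larger matrices.

Section II translates spacing rules into codes and matrices. Section III proves the character sum bound and counts the words of the new rule. Section IV gives the construction in steps and discusses recovery. Section V proves the converse, and Section VI lists what remains open.

## II. Matrix Construction via Spacing Rules

Throughout, $q=2^\ell$, $m=q-1$ and $k=2^i$ with $1\le i<\ell$. As in [4], $\tilde k$ and $\tilde d_{min}$ denote the dimension and minimum distance of a code.

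For $I\subseteq\mathbb Z_\ell=\{0,\dots,\ell-1\}$, put $e(I)=\sum_{u\in I}2^u$. The functions $f:\mathbb F_q\to\mathbb F_2$ correspond bijectively to the polynomials

$$f(x)=\sum_{I\subseteq\mathbb Z_\ell}c_I\,x^{e(I)},\qquad c_I\in\mathbb F_q,\quad c_{I+1}=c_I^2 .$$

Let $\mathcal H$ be a family of subsets of $\mathbb Z_\ell$ closed under shifts, and let $\mathcal C(\mathcal H)$ consist of the functions with $c_I=0$ for $I\notin\mathcal H$. A shift orbit of size $d$ carries one free coefficient in $\mathbb F_{2^d}$, so $\tilde k=|\mathcal H|$.

A binary linear code is *affine-invariant* if it is preserved by all substitutions $x\mapsto ax+b$ with $a\ne0$. By the theorem of Kasami, Lin and Peterson [5], these codes are exactly the $\mathcal C(\mathcal H)$ with $\mathcal H$ closed under shifts and under taking subsets. We ignore the two codes of dimension at most one, so our codes contain all affine Boolean functions.

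For a set $J\subseteq\mathbb Z_\ell\setminus\{0\}$ of forbidden distances, define

$$\mathcal H_J=\{I:\ u-v\notin J\text{ for all }u,v\in I\},\qquad \mathcal C_J=\mathcal C(\mathcal H_J).$$

Deleting the coordinate $x=0$ leaves a cyclic code of length $m$. By [4, Theorem 2], the choice $J=\{1,\dots,i\}$ gives the code of Amini and Marvasti.

The sampling matrix of an affine-invariant code $\mathcal C$ has one column $m^{-1/2}\big((-1)^{f(x)}\big)_{x\ne0}$ for each $f\in\mathcal C$ with $f(0)=0$. Thus $n=2^{\tilde k-1}$. Write

$$S(f)=\sum_{x\in\mathbb F_q}(-1)^{f(x)} .$$

The columns of $f_1$ and $f_2$ have inner product $(S(f_1+f_2)-1)/m$. By complementing and translating a nonconstant $f$, we obtain a word that vanishes at $0$ and has sum $-|S(f)|$. Hence $\mu=(1+\max|S(f)|)/m$, with the maximum over nonconstant words, and

$$\mu<\frac1k\iff |S(f)|\le\frac qk-2\ \text{ for every nonconstant }f\in\mathcal C. \tag{2}$$

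For the cyclic code, (2) says that $\tilde d_{min}\ge2^{\ell-1}-2^{\ell-1-i}$, which is the designed distance used in [4].

## III. Window Codes with Large $\tilde d_{min}$

The BCH bound handles a window of forbidden distances that starts at $1$. We show that the window may lie anywhere. The proof adapts the intersection-theoretic proof of Weil's theorem given by Mattuck and Tate [12] and Grothendieck [13].

We use Mumford's rational-valued intersection pairing on the Weil divisors of a normal projective surface $X$ over an algebraically closed field [14], [15, Examples 7.1.16 and 8.3.11]. It is defined by pulling back to a resolution of $X$, and has the following properties.

* **(P1)** For effective $D,D'$ without common components, $D\cdot D'$ is a sum of nonnegative local numbers, which are additive in each divisor. At smooth points they are the usual multiplicities. If $D=\operatorname{div}\varphi$ near $p$ and $D'$ is a smooth curve, the local number at $p$ is $\operatorname{ord}_p(\varphi|_{D'})$.
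* **(P2)** If $\pi$ is a finite map of degree two from $X$ to a smooth surface, then $\pi^*D\cdot\pi^*D'=2\,D\cdot D'$.
* **(P3)** If $D^2>0$, the pairing is negative semidefinite on the divisors orthogonal to $D$. This is the Hodge index theorem [16, Section V.1], applied on the resolution.

**Theorem 1.** *Suppose that $J$ contains $w\ge3$ consecutive integers from $\{1,\dots,\ell-1\}$. Then every nonconstant $f\in\mathcal C_J$ satisfies*

$$|S(f)|\le 2^{(1-w)/2}\,q-2 .$$

**Proof.** Let the window be $\{\beta-w,\dots,\beta-1\}$, where $w<\beta\le\ell$. Put

$$q_1=2^\beta,\qquad q_2=2^{\ell-\beta},\qquad a=2^{\beta-w-1}.$$

*1) A polynomial in two variables.* Since $f^2+f$ vanishes on $\mathbb F_q$, we have $f^2+f=(x^q+x)R$ with $\deg R<q$. Differentiation gives $f'=R+(x^q+x)R'$, and comparing degrees shows that $R'=0$. Hence

$$f^2+f=(x^q+x)f' .$$

The monomials of $f'$ are $x^{e(I)-1}$ with $0\in I\in\mathcal H_J$. Such a set $I$ avoids the window, so $e(I)-1=u+q_1v$ with $0\le u<2a$ and $0\le v<q_2$. Therefore $f'(x)=G(x,x^{q_1})$ for a polynomial $G(x,y)$ with $\deg_xG<2a$ and $\deg_yG<q_2$. Define $W=(x+y^{q_2})G$. Then $\deg_xW\le2a$, $\deg_yW\le2q_2$, and

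$$W(x,x^{q_1})=f(x)^2+f(x),\qquad W(y^{q_2},y)=0. \tag{3}$$

*2) A double cover.* We work over $\overline{\mathbb F}_2$. Let $\Gamma_1,\Gamma_2\subset\mathbb P^1\times\mathbb P^1$ be the closures of the curves $y=x^{q_1}$ and $x=y^{q_2}$. Both are smooth, and

$$\Gamma_1^2=2q_1,\qquad\Gamma_2^2=2q_2,\qquad\Gamma_1\cdot\Gamma_2=q+1 .$$

In the affine plane they meet transversally at the $q$ points $(x,x^{q_1})$ with $x\in\mathbb F_q$. The only point of either curve outside the affine plane is $o=(\infty,\infty)$.

The polynomial $z^2+z+W$ is irreducible over $\overline{\mathbb F}_2(x,y)$. Otherwise it has a root $Z$, which is a polynomial because $\overline{\mathbb F}_2[x,y]$ is integrally closed. By (3), $Z$ is constant on $\Gamma_2$ and $Z+f$ is constant on $\Gamma_1$. At the common points this forces $f$ to be constant on $\mathbb F_q$, a contradiction.

Let $\pi:X\to\mathbb P^1\times\mathbb P^1$ be the normalization in the extension $z^2+z=W$. Over the affine plane, $X$ is the smooth surface with this equation and $\pi$ is étale. By (3),

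$$\pi^*\Gamma_j=\Gamma_j^0+\Gamma_j^1,$$

where $z=f(x)+c$ on $\Gamma_1^c$ and $z=c$ on $\Gamma_2^c$. Each map $\Gamma_j^c\to\Gamma_j$ is finite and birational onto a smooth curve, so it is an isomorphism.

Put $\Delta_j=\Gamma_j^0-\Gamma_j^1$. The involution $z\mapsto z+1$ negates both $\Delta_j$ and fixes $\pi^*\Gamma_1$. Thus both $\Delta_j$ are orthogonal to $\pi^*\Gamma_1$, whose square is positive. By (P3) and the Cauchy–Schwarz inequality,

$$(\Delta_1\cdot\Delta_2)^2\le(-\Delta_1^2)(-\Delta_2^2), \tag{4}$$

and both factors on the right are nonnegative.

*3) The mixed intersection.* By (P2), the four numbers $\Gamma_1^c\cdot\Gamma_2^d$ add up to $2(q+1)$. Above $x\in\mathbb F_q$, the curves $\Gamma_1^c$ and $\Gamma_2^d$ meet exactly when $c+d=f(x)$, and they meet transversally. These points contribute $2q$ to the total and $2S(f)$ to $\Delta_1\cdot\Delta_2$. The remaining local numbers are nonnegative and add up to $2$. Hence

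$$|\Delta_1\cdot\Delta_2-2S(f)|\le2. \tag{5}$$

*4) The self-intersections.* The curves $\Gamma_j^0$ and $\Gamma_j^1$ can meet only above $o$. Put $\sigma=x^{-a}y^{-q_2}$ and $\zeta=\sigma z$, so that

$$\zeta^2+\sigma\zeta=\sigma^2W .$$

The degree bounds on $W$ show that $\sigma$ and $\sigma^2W$ are regular at $o$. Since $X$ is normal, $\zeta$ is regular above $o$.

Because $\Gamma_j^0\cong\Gamma_j$, there is a function $\varphi$ on $\mathbb P^1\times\mathbb P^1$, regular near $o$, such that $\zeta+\varphi$ vanishes on $\Gamma_j^0$. On $\Gamma_j^1$ the function $\zeta+\varphi$ equals $\sigma$. Its local divisor is therefore effective, contains $\Gamma_j^0$ and does not contain $\Gamma_j^1$. By (P1),

$$\Gamma_j^0\cdot\Gamma_j^1\le\operatorname{ord}_o(\sigma|_{\Gamma_j})=\begin{cases}a+q,&j=1,\\ aq_2+q_2,&j=2.\end{cases}$$

By (P2), $-\Delta_j^2=4\,\Gamma_j^0\cdot\Gamma_j^1-4q_j$. Consequently,

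$$-\Delta_1^2\le4(q+a-q_1),\qquad-\Delta_2^2\le4aq_2. \tag{6}$$

*5) The estimate.* Let $\varepsilon=2^{(1-w)/2}$, so that $4aq_2=\varepsilon^2q$. Combining (4)–(6) gives

$$|S(f)|\le1+\varepsilon\sqrt{q(q+a-q_1)}\le1+\varepsilon q-\frac{\varepsilon(q_1-a)}2 .$$

Finally, $q_1-a\ge2^{w+1}-1$, so the last fraction exceeds $3$ when $w\ge3$. $\square$

For comparison, the trace of a polynomial of degree below $2^t$ obeys the window $\{t,\dots,\ell-t\}$. Theorem 1 then gives $2^t\sqrt q-2$, while Weil's bound gives $(2^t-2)\sqrt q$. Theorem 1 also covers every other exponent that obeys this window, however large.

Forbidding a distance $j$ also forbids $\ell-j$. We therefore center the window at $\ell/2$, where it coincides with its own reflection. For $w<\ell$ with $\ell+w$ odd, the *antipodal window* is

$$J_w=\Big\{j\in\mathbb Z:\ \Big|j-\frac\ell2\Big|<\frac{w+1}2\Big\}.$$

It has $w$ elements. Its code is counted by the next theorem.

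**Theorem 2.** *Put $L_r=(\ell-r(w+1))/2$. The dimension of $\mathcal C_{J_w}$ is*

$$\tilde k=1+\sum_{\substack{r\ge1\text{ odd}\\L_r\ge0}}\frac\ell r\binom{L_r+r-1}{r-1}2^{L_r}. \tag{7}$$

**Proof.** The empty set contributes $1$. Regard a nonempty $I$ as an $\ell$-periodic subset of $\mathbb Z$, and put $I'=I+\ell/2$ and $g=(w+1)/2$. Every distance between $I$ and $I'$ lies in $g+\mathbb Z$. The condition $I\in\mathcal H_{J_w}$ says that all these distances are at least $g$.

Read $I\cup I'$ from left to right and divide it into maximal runs, which come alternately from $I$ and $I'$. Let $s_j$ be the first point of run $j$, with $s_0\in I$. Translation by $\ell/2$ exchanges $I$ and $I'$, so it maps run $j$ to run $j+r$ for some odd $r$.

We have $s_{j+1}-s_j=g+t_j$ with integers $t_j\ge0$, and $t_0+\dots+t_{r-1}=L_r$. Run $j$ consists of $s_j$ and a subset of $\{s_j+1,\dots,s_j+t_j\}$.

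Conversely, choose $s_0$ modulo $\ell$, integers $t_0,\dots,t_{r-1}\ge0$ with sum $L_r$, and the $r$ subsets. Repeating these data and taking the even-numbered runs gives a member of $\mathcal H_{J_w}$. There are $\ell\binom{L_r+r-1}{r-1}2^{L_r}$ choices. Each $I$ arises $r$ times, once for each of its runs in a period. $\square$

The empty set and the term $r=1$ give an extended dual BCH code together with the constants. A set contained in $[0,\ell/2)$ has only one run. Hence, for $r\ge3$, every conjugate of the exponent is at least $\sqrt q$, beyond the range of Weil's bound. These new exponents eventually dominate.

Let $\rho_w$ be the unique root greater than $\sqrt2$ of

$$\rho^{w+1}=2\rho^{w-1}+1. \tag{8}$$

Appendix A shows that

$$\tilde k=(1+o(1))\,\rho_w^{\ell}\qquad(w\text{ fixed},\ \ell\to\infty), \tag{9}$$

$$\log_2\rho_w=\frac12+\frac{1+o(1)}{4\ln2}\,2^{(1-w)/2}\qquad(w\to\infty). \tag{10}$$

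## IV. Sampling and Reconstruction

### A. Matrix Construction

The matrix is obtained as follows.

1. Given $k=2^i$, choose $\ell\ge2i+2$. Put $w=2i+1$ if $\ell$ is even and $w=2i+2$ if $\ell$ is odd.
2. List the sets $I\subseteq\mathbb Z_\ell$ that have no difference in $J_w$.
3. For a primitive element $\alpha\in\mathbb F_q$, form $h(x)=\prod_I(x-\alpha^{e(I)})$.
4. Take the even-weight words of the cyclic code of length $m$ with parity check polynomial $h$. These are the vectors $(f(\alpha^{-t}))_{0\le t<m}$ with $f\in\mathcal C_{J_w}$ and $f(0)=0$.
5. Replace each bit $b$ by $(-1)^b/\sqrt m$, and use the resulting vectors as columns.

Theorem 1 and (2) give $\mu<1/k$, so the matrix has the RIP of order $k$. It has $2^{\tilde k-1}$ columns, with $\tilde k$ given by (7).

The coherence estimate is nearly exact. Let $\ell/2>i$ be an odd multiple of $i$, and put $d=(\sqrt q+1)/(k+1)$. Then $d<2^{\ell/2-i}$, so $\operatorname{Tr}(x^d)\in\mathcal C_{J_{2i+1}}$. Every nontrivial multiplicative character of order dividing $\sqrt q+1$ has Gauss sum $\sqrt q$ [17, Theorem 5.16]. Therefore

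$$S(\operatorname{Tr}(x^d))=(d-1)\sqrt q=(1+o(1))\frac q{k+1}.$$

In particular, the main term in Theorem 1 cannot be reduced by a constant factor uniformly in $w$.

**Table I.** Limits of $\log\tilde k/\log m$ for $\mu<1/k$. The Weil bound gives $0.5$ for dual BCH codes in every row.

| $k$ | BCH rule [4] | Antipodal, $\ell$ odd | Antipodal, $\ell$ even | Upper bound (Theorem 3) |
|---|---|---|---|---|
| 2 | 0.694 | 0.597 | 0.636 | 0.694 |
| 4 | 0.551 | 0.551 | 0.571 | 0.597 |
| 8 | 0.465 | 0.527 | 0.538 | 0.551 |
| 16 | 0.406 | 0.514 | 0.520 | 0.527 |
| 32 | 0.362 | 0.507 | 0.510 | 0.514 |

Table I shows that the rule of [4] has the optimal exponent for $k=2$. For every larger $k$ it is beaten at even $\ell$. The gain over dual BCH codes is asymptotic and is small at moderate lengths. For $k=8$ and $\ell=32$, the BCH, dual BCH and antipodal dimensions are $30125$, $131073$ and $133633$.

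### B. Reconstruction from the Samples

Orthogonal matching pursuit recovers every $s$-sparse vector from noiseless samples when $(2s-1)\mu<1$ [18]. For our matrices this includes all $s\le k/2$.

The columns are closed under circular shifts. As observed in [4], the correlations of a residual with one shift orbit then form a circular convolution. The FFT implementation of [4] therefore applies without change.

## V. The Largest Affine-Invariant Matrices

Let $K(\ell,i)$ be the largest dimension of an affine-invariant code of length $2^\ell$ whose matrix has $\mu<2^{-i}$. We now bound this quantity from above.

Fix such a code $\mathcal C=\mathcal C(\mathcal H)$, and put

$$J=\{j\ne0:\ \{0,j\}\notin\mathcal H\}.$$

Then $J=-J$ and $\mathcal H\subseteq\mathcal H_J$. The members of $\mathcal H_J$ are the independent sets of the $|J|$-regular graph on $\mathbb Z_\ell$ in which $u$ and $v$ are adjacent when $u-v\in J$.

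The quadratic words force $J$ to be large, even after passing to a subgroup or a quotient of $\mathbb Z_\ell$.

**Lemma 1.** *Let $a\mid b\mid\ell$, $\Lambda=a\mathbb Z/b\mathbb Z$ and $\nu=b/a$. Let $J_\Lambda$ be the set of nonzero elements of $\Lambda$ that are residues modulo $b$ of elements of $J$. Then*

$$|J_\Lambda|\ge\min\{\nu-1,\ 2\lfloor i/a\rfloor\}.$$

**Proof.** On $\mathbb F_{2^b}$, consider the functions

$$Q(x)=\sum c_{\{u,v\}}\,x^{2^u+2^v},\qquad c_{\{u+a,v+a\}}=c_{\{u,v\}}^{2^a},$$

where the sum runs over two-element subsets of $\Lambda$ with $u-v\notin J_\Lambda$. They are quadratic forms in $\nu$ variables over $\mathbb F_{2^a}$. They form an $\mathbb F_{2^a}$-space of dimension

$$D=\nu(\nu-1-|J_\Lambda|)/2,$$

and the alternating form $Q(x+y)+Q(x)+Q(y)$ determines the coefficients of $Q$. If $D=0$ there is nothing to prove.

Suppose that $Q\ne0$ and that its alternating form has rank $2r$. Put

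$$f(x)=\operatorname{Tr}_{2^a/2}Q\big(\operatorname{Tr}_{q/2^b}(x)\big).$$

Every monomial of $f$ is $x^{2^u+2^v}$ with $u-v$ congruent modulo $b$ to a nonzero element of $\Lambda\setminus J_\Lambda$. Thus $u-v\notin J$ and $f\in\mathcal C$.

The binary alternating form of $f$ has rank $2ar$. By Dickson's normal form, $|S(f+L)|=q\,2^{-ar}$ for some linear function $L$. Now (2) gives $ar>i$, that is, $r\ge d:=\lfloor i/a\rfloor+1$. In particular $2d\le\nu$.

Delsarte and Goethals [19] proved the following bound for a space of alternating forms in $\nu$ variables whose nonzero members have rank at least $2d$. Its dimension is at most $\nu(\nu+1-2d)/2$ for odd $\nu$, and at most $(\nu-1)(\nu+2-2d)/2$ for even $\nu$. In both cases $D<\nu(\nu+2-2d)/2$, which gives $|J_\Lambda|\ge2d-2$. $\square$

Next we count independent sets. The theorem of Kahn [20] and Zhao [21] on regular graphs gives, for nonempty $J$,

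$$|\mathcal H_J|\le\big(2^{|J|+1}-1\big)^{\ell/(2|J|)}\le2^{\frac\ell2+\frac{\ell}{2|J|}}. \tag{11}$$

This only yields the exponent $1/2+O(1/\log k)$. Potukuchi and Yepremyan [22] obtain sharp counts for abelian Cayley graphs of degree somewhat above $\log\ell$. We need a sharp count at bounded degree, which is proved in Appendix B.

**Lemma 2.** *Let $w\ge2$ and $0<\delta<1/10$. Suppose that there are a homomorphism $\chi:\mathbb Z_\ell\to\mathbb R/\mathbb Z$ and elements $j_1,\dots,j_w\in J$ whose images have representatives*

$$-\delta\le\chi(j_1)<\dots<\chi(j_w)\le\delta .$$

*Then $|\mathcal H_J|\le2^{3\delta\ell}\rho_w^{\ell}$.*

**Theorem 3.**

*(a) Fix $i\ge1$ and let $\ell\to\infty$. With $w=2i+1$ for even $\ell$ and $w=2i+2$ for odd $\ell$,*

$$(1+o(1))\,\rho_w^{\ell}\le K(\ell,i)\le\rho_{2i}^{\,\ell+o(\ell)} .$$

*(b) If $i\to\infty$ and $i\le\ell/2$, then $K(\ell,i)=2^{\ell/2-i+o(\ell)}$.*

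**Proof.** The lower bound in (a) follows from Theorem 1 and (9). The lower bound in (b) follows from the term $r=1$ of (7) when $\ell\ge2i+2$, and is trivial otherwise. It remains to bound $|\mathcal H_J|$.

*(a)* Fix $0<\delta<1/10$. If $|J|\ge1/\delta$, then (11) and $\rho_{2i}>\sqrt2$ give $|\mathcal H_J|\le2^{\delta\ell}\rho_{2i}^\ell$.

Suppose that $|J|<1/\delta$ and $\ell>\lceil1/\delta\rceil^{1/\delta}$. Apply the pigeonhole principle to the $\ell$ points $(cj/\ell)_{j\in J}$ of the torus, indexed by $c\in\mathbb Z_\ell$. It gives a nonzero $c$ such that $\chi(u)=cu/\ell$ maps $J$ into $[-\delta,\delta]$ modulo $1$.

Let $b\ge2$ be the order of $\chi$, so that $\chi$ induces an injection on $\mathbb Z_b$. Its image contains a point at distance at least $1/3$ from zero. Hence $J$ misses some nonzero residue modulo $b$. Lemma 1 with $a=1$ shows that $J$ has at least $2i$ different residues modulo $b$. Lemma 2 now gives

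$$|\mathcal H_J|\le2^{3\delta\ell}\rho_{2i}^\ell .$$

Since $\delta$ is arbitrary, (a) follows.

*(b)* Lemma 1 gives $|J|\ge2i-1$. Fix $0<\eta<1/2$. If $i\le\eta\ell$, then (11) already gives $|\mathcal H_J|\le2^{\ell/2-i+\eta\ell+o(\ell)}$. Assume therefore that $i>\eta\ell$.

Green's removal lemma [23, Theorem 1.5] provides $\delta>0$, depending only on $\eta$, with the following property. If three subsets of $\mathbb Z_\ell$ admit at most $\delta\ell^2$ solutions of $u-v=j$, with one variable in each, then deleting at most $\eta^2\ell$ elements from each subset destroys all solutions.

We cover the independent sets by a few larger sets, using the method of Kleitman and Winston [24]. Given $I\in\mathcal H_J$, start with $Y=\mathbb Z_\ell$. While some $v\in I$ has at least $\delta\ell$ neighbors in $Y$, record $v$ and delete those neighbors from $Y$. This takes at most $1/\delta$ steps and never deletes a point of $I$.

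At the end, let $T$ be the set of points of $Y$ with fewer than $\delta\ell$ neighbors in $Y$. Then $I\subseteq T$. The recorded points determine $T$, so there are at most $(\ell+1)^{1/\delta}$ possible sets $T$.

Apply the removal lemma to $T,T,J$, and intersect the two remaining subsets of $T$. We obtain $V\subseteq T$ and $J'\subseteq J$ with

$$|V|\ge|T|-2\eta^2\ell,\qquad|J\setminus J'|\le\eta^2\ell,\qquad(V-V)\cap J'=\emptyset .$$

If $V\ne\emptyset$, let $\Lambda$ be the stabilizer of $V-V$. Since $0\in V-V$, we have $\Lambda\subseteq V-V$, and so $|J\cap\Lambda|\le\eta^2\ell$. On the other hand, Lemma 1 with $b=\ell$ and $a=\ell/|\Lambda|$ gives $|J\cap\Lambda|\ge2\eta|\Lambda|-2$. Thus $|\Lambda|\le\eta\ell$ for large $\ell$.

Kneser's theorem [25] gives $|V-V|\ge2|V|-|\Lambda|$. Hence

$$2|V|\le\ell-|J'|+|\Lambda|\le\ell-2i+1+\eta^2\ell+\eta\ell .$$

This also holds when $V=\emptyset$. It follows that $|T|\le\ell/2-i+2\eta\ell$ for large $\ell$, and therefore

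$$|\mathcal H_J|\le(\ell+1)^{1/\delta}\,2^{\ell/2-i+2\eta\ell}.$$

Since $\eta$ is arbitrary, (b) follows. $\square$

By (10), the exponents for $w=2i+2$, $2i+1$ and $2i$ exceed $1/2$ by asymptotically $0.255\ldots/k$, $0.360\ldots/k$ and $0.510\ldots/k$. This proves (1) and its version for odd $\ell$.

## VI. Conclusion

A window of forbidden distances controls the coherence wherever it is placed. Moving the window of [4] from the smallest distances to the largest ones keeps the $\pm1$ entries and the cyclic structure, and raises $\log_2n$ to $m^{1/2+\Theta(1/k)}$. This is the optimal form of the exponent among affine-invariant codes.

We have not determined the constant in $\Theta(1/k)$. Our bounds on it differ by a factor $\sqrt2$ for even $\ell$ and by a factor $2$ for odd $\ell$. The converse does not apply to codes that are only cyclic. We also do not know how to decode the antipodal codes up to half their minimum distance in time polynomial in $m$.

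## Appendix A: Growth of $\tilde k$

Put $\phi(z)=z^{w+1}/(1-2z^2)$. The $r$-th term of (7) is $\ell/r$ times the coefficient of $z^\ell$ in $\phi^r$. Thus $\tilde k-1$ is the coefficient of $z^\ell$ in the rational function

$$\sum_{r\text{ odd}}\frac{z(\phi^r)'}r=\frac{z\phi'}{1-\phi^2}.$$

Let $z_0=1/\rho_w<1/\sqrt2$. By (8), $\phi(z_0)=1$. On the disc $|z|\le z_0$ we have $|\phi(z)|\le1$, with equality only at $\pm z_0$. These two points are therefore the only poles in the disc.

Since $\phi'(z_0)>0$, the pole at $z_0$ is simple, with principal part $\frac12(1-\rho_wz)^{-1}$. By parity, the pole at $-z_0$ contributes equally to the coefficient when $\ell+w$ is odd. This proves (9).

For (10), put $\lambda=\rho_w^2>2$. Equation (8) reads $\lambda-2=\lambda^{(1-w)/2}$, so $0<\lambda-2<2^{(1-w)/2}$. Hence $(\lambda/2)^{(w-1)/2}\to1$ and

$$\lambda-2=(1+o(1))\,2^{(1-w)/2}.$$

Expanding $\frac12\log_2\lambda$ at $\lambda=2$ gives (10).

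## Appendix B: Proof of Lemma 2

We use entropy, as in [20], and reveal the variables in the order supplied by $\chi$. All logarithms have base two. We write $H$ for entropy and $H_2$ for the binary entropy function.

*1) A scalar inequality.* Let $\lambda=\rho_w^2$, and define

$$v_t=\frac{1+(\lambda-2)\lambda^t}{\lambda-1},\qquad b_0=0,\qquad b_t=\log\frac{v_t}{v_{t-1}}\quad(t\ge1).$$

Then $v_0=1$ and $1+v_{t+1}=\lambda v_t$. By (8), $(\lambda-2)^2\lambda^{w-1}=1$, which is equivalent to $v_w=2v_{w-1}$. Thus $b_w=1$.

For $t\ge1$ we have

$$b_t=(\log\lambda)\int_{t-1}^t\psi(s)\,ds,\qquad\psi(s)=\frac{(\lambda-2)\lambda^s}{1+(\lambda-2)\lambda^s}.$$

The ratio $\psi(s+1)/\psi(s)$ decreases with $s$, so

$$\frac{b_{t+1}}{b_t}\ge\frac{\psi(t+1)}{\psi(t)}\ge\frac{b_{t+2}}{b_{t+1}}.$$

Hence $b_t/b_{t+1}$ is nondecreasing for $t\ge0$. Given $\theta\in[0,1]$, the indices $t<w$ with $b_{t+1}\theta\ge b_t$ therefore form an initial segment $\{0,\dots,s\}$. Using $H_2(\theta)+\theta\log v\le\log(1+v)$, we get

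$$H_2(\theta)+\sum_{t=0}^{w-1}\max\{0,\,b_{t+1}\theta-b_t\}=H_2(\theta)+\theta\log v_{s+1}-\log v_s\le\log\frac{1+v_{s+1}}{v_s}=\log\lambda. \tag{12}$$

*2) The entropy estimate.* Zhao [21] proved that the square of the number of independent sets of a graph is at most the number of independent sets of its bipartite double cover. Thus $|\mathcal H_J|^2\le Z$, where $Z$ counts the pairs $A,B\subseteq\mathbb Z_\ell$ with $(A+J)\cap B=\emptyset$.

Choose such a pair uniformly, and let $B_u$ be the indicator of $u\in B$. Let $U$ be an independent uniform element of $\mathbb Z_\ell$, and put

$$p_0=1,\qquad p_t=\Pr(B_{U+j_1}=\dots=B_{U+j_t}=0).$$

A point $u$ can belong to $A$ only if all of $u+j_1,\dots,u+j_w$ lie outside $B$. Hence

$$H(A\mid B)\le\ell p_w. \tag{13}$$

Let $R$ be the set of $u$ for which $\chi(u)$ is within $2\delta$ of zero. The image of $\chi$ is equally spaced, with spacing at most $2\delta$, so $|R|\le6\delta\ell$.

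Order $\mathbb Z_\ell$ by the representative of $\chi(u)$ in $[0,1)$, breaking ties arbitrarily. Let $\mathcal F$ be the information consisting of $U$, the bits $B_v$ with $v\in R$, and the bits $B_v$ with $v$ preceding $U$. Put $\theta=\Pr(B_U=0\mid\mathcal F)$. The chain rule gives

$$H(B)\le6\delta\ell+\ell\,\mathbb E\,H_2(\theta). \tag{14}$$

For $0\le t<w$, let $E_t$ be the event that $B_{U-j_{t+1}+j_s}=0$ for all $1\le s\le t$. The $\chi$-value of each of these positions is obtained from $\chi(U)$ by subtracting a number in $(0,2\delta]$. The position therefore precedes $U$ or belongs to $R$, so $E_t$ is determined by $\mathcal F$.

Since $U$ is uniform, $\Pr(E_t)=p_t$ and $\mathbb E[\theta\,\mathbf 1_{E_t}]=p_{t+1}$. Using $b_0=0$ and $b_w=1$, we obtain

$$p_w=\sum_{t=0}^{w-1}(b_{t+1}p_{t+1}-b_tp_t)=\mathbb E\sum_{t=0}^{w-1}\mathbf 1_{E_t}\,(b_{t+1}\theta-b_t).$$

By (12), $\mathbb E\,H_2(\theta)+p_w\le\log\lambda$. Adding (13) and (14) gives

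$$2\log|\mathcal H_J|\le\log Z=H(B)+H(A\mid B)\le6\delta\ell+2\ell\log\rho_w .\qquad\square$$
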